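# On separable min-entropy smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-entropy of a classical state can be smoothed without leaving the set of classical states. We ask whether the same holds for separable states, and show that it fails even asymptotically. Let $\rho$ be a separable state whose nonzero eigenvalues have pairwise distinct ratios. We prove that separable states close to $\rho^{\otimes n}$ can reach the min-entropy rate $H(\rho)$ if and only if the corresponding eigenvectors are product vectors. Otherwise, and hence for almost every separable state, reaching this rate requires a Schmidt number exponential in $n$. We also determine the worst-case loss. For fully separable states of $m$ parties, a single fully separable smoothing retains a fraction $1/|S|$ of the smooth min-entropy of every set $S$ of parties, up to dimension-independent terms. This fraction is optimal.

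## I. Introduction

Smoothing replaces a state by a nearby one whose largest eigenvalue is smaller. For $n$ copies of $\rho$, removing the atypical eigenvalues gives a min-entropy of about $nH(\rho)$. This is the asymptotic equipartition property. When several parties share $\rho$, one would like the smoothed state to keep the structure of the original. Drescher and Fawzi [1] observed that classical states can be smoothed into classical states, and that their smoothing operations take pure states to pure states. Here we consider the states that the parties can prepare by local operations and classical communication. Can a separable state be smoothed without creating entanglement?

For almost every separable state the answer is no, at any error below one. A small example is the equal mixture of $|00\rangle$ and $|{+}{+}\rangle$. Its entropy is $0.811$ bits, but separable approximations of its tensor powers reach a min-entropy of only $0.601$ bits per copy. Our main result, Theorem VI.1, decides the question for every separable state whose nonzero eigenvalues have distinct ratios. Theorems IV.1 and V.2 show that the fraction of the entropy that can always be kept is exactly $1/m$ for $m$ parties.

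The conjecture of [1], that all marginals can be smoothed simultaneously, holds for non-overlapping subsystems [1], [3] and was disproved in general by Collins [2]. The obstruction found here is different, since it concerns a single entropy of two parties. Equipartition is also known to fail when the operator order defining the min-entropy is replaced by that of a smaller cone [4], and for smoothing over channels [5]. We keep the usual min-entropy and restrict the smoothed state. Finally, ensembles with a fixed conserved charge can be entangled at high temperature [6], [7], and [8] studies the entanglement needed to reduce the energy variance of a spin chain. Our lower bounds must cover all states near $\rho^{\otimes n}$, a set that contains separable states. We are not aware of earlier work on this question.

## II. Preliminary work

### A. Basic notation

Systems are finite-dimensional, logarithms are natural, and $A=A_1\cdots A_m$ with $m\ge2$. The state $\rho$ is always normalized, while its approximations may be subnormalized. We write $H$ for the von Neumann or Shannon entropy.

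*Separable* means fully separable, that is, a nonnegative combination of projectors onto vectors $a_1\otimes\cdots\otimes a_m$. For $n$ copies, party $l$ holds $A_l^n$. Every separable $\sigma$ satisfies
$$\sigma\le\sigma_{A_l}\otimes 1, \tag{1}$$
because each of its product terms does.

For a bipartite system, $E(\psi)$ is the entanglement entropy of a unit vector $\psi$. The Schmidt number of $\sigma$ is the least $K$ such that $\sigma$ is a mixture of vectors of Schmidt rank at most $K$. We denote by $\Gamma$ the transpose on the second system, and call $\sigma$ PPT if $\sigma^\Gamma\ge0$.

### B. Distance measures

The trace distance is $D(\rho,\sigma)=\max_{0\le M\le1}|\operatorname{tr}M(\rho-\sigma)|$. The purified distance is $P=\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. They satisfy $D\le P\le\sqrt{2D}$ [9].

### C. Min-entropy

Let $H_{\min}(\sigma)=-\log\|\sigma\|_\infty$, and let $H^\varepsilon_{\min}(\rho)$ be its maximum over all $\sigma$ with $D(\rho,\sigma)\le\varepsilon$. For $0<\varepsilon<1$ one has $\frac1nH_{\min}^\varepsilon(\rho^{\otimes n})\to H(\rho)$ [9].

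## III. Question

For separable $\rho$ and $0<\varepsilon<1$, define
$$R_\varepsilon(\rho)=\limsup_{n\to\infty}\frac1n\max\{H_{\min}(\sigma):\ \sigma\text{ separable},\ D(\rho^{\otimes n},\sigma)\le\varepsilon\}.$$

**Question III.1.** When is $R_\varepsilon(\rho)=H(\rho)$, and how much smaller can it be?

Projecting one party onto its typical subspace preserves separability. By (1) and subadditivity,
$$\frac{H(\rho)}m\le\max_lH(\rho_{A_l})\le R_\varepsilon(\rho)\le H(\rho). \tag{2}$$

To obtain upper bounds for all $\varepsilon<1$ at once, we use a standard tomography step. A *$\rho$-sequence* is a family of normalized states $\sigma_n$ on $A^n$, for infinitely many $n$, that are invariant under permutations of the copies and whose two-copy marginals converge to $\rho^{\otimes2}$.

**Lemma III.2.** Suppose $D(\rho^{\otimes N},\tilde\sigma_N)\le\varepsilon<1$ for infinitely many $N$. Then there is a $\rho$-sequence with $n=N-\lceil\sqrt N\rceil$ and
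$$H_{\min}(\sigma_n)\ge H_{\min}(\tilde\sigma_N)-O(\sqrt N).$$
The construction preserves separability and the PPT property. It does not increase the Schmidt number across any cut between the parties.

*Proof.* By convexity we may average $\tilde\sigma_N$ over permutations. Let $k=\lceil\sqrt N\rceil$, and let $\{M_y\}$ be a product of informationally complete measurements of the parties. Let $f_y$ and $f'_y$ be the frequencies of $y$ when this measurement is applied to copies $1,\dots,k$ and to copies $k+1,\dots,2k$.

Let $G$ be the event that $|f_y-\operatorname{tr}M_y\rho|\le k^{-1/3}$ for all $y$. Its probability under $\rho^{\otimes N}$ tends to one, so its weight $g$ under $\tilde\sigma_N$ is at least $1-\varepsilon-o(1)$. Let $\sigma_n$ be the state of the last $n$ copies conditioned on $G$. It is obtained by local measurements and postselection, and
$$\|\sigma_n\|_\infty\le(\dim A)^k\,\|\tilde\sigma_N\|_\infty/g.$$

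Exchangeability gives $\mathbb E(f_y-f'_y)^2\le2/k$. Conditioned on $G$, therefore, $f'_y\to\operatorname{tr}M_y\rho$ in mean square. The conditional mean of $f'_yf'_{y'}$ is within $1/k$ of the probability of $(y,y')$ on two copies of $\sigma_n$. Informational completeness gives the claim. ∎

## IV. Separable smoothing

The left-hand side of (2) has a one-shot version. It holds for all marginals at once, including overlapping ones.

**Theorem IV.1.** Let $\rho$ be separable, let $\mathcal K$ be a family of nonempty sets of parties, and let $0<\varepsilon\le1/2$. There is a separable $\sigma$ with $P(\rho,\sigma)\le\sqrt{2|\mathcal K|}\,(2\varepsilon)^{1/(2m)}$ such that, for all $S\in\mathcal K$,
$$H_{\min}(\sigma_S)\ge\frac{H^\varepsilon_{\min}(\rho_S)-\log(1/\varepsilon)}{|S|}-\log(|S||\mathcal K|).$$

*Proof.* Write $\rho=\sum_xp_x|\psi_x\rangle\langle\psi_x|$ with unit vectors $\psi_x=\bigotimes_la_{x,l}$. Put $\lambda_S=e^{-H^\varepsilon_{\min}(\rho_S)}$ and $\mu_S=(\lambda_S/\varepsilon)^{1/|S|}$. Let $Q^S_l$ project onto the eigenvalues of $\rho_{A_l}$ above $\mu_S$. Its rank is at most $1/\mu_S$, so
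$$\sum_xp_x\prod_{l\in S}\|Q^S_la_{x,l}\|^2=\operatorname{tr}\Big(\rho_S\bigotimes_{l\in S}Q_l^S\Big)\le\varepsilon+\lambda_S\mu_S^{-|S|}=2\varepsilon.$$
Let $l(x,S)\in S$ index the smallest factor in the product. A minimum is at most a geometric mean, so by concavity this factor has mean at most $(2\varepsilon)^{1/|S|}$. Define
$$\Pi_x=\prod_{S\in\mathcal K}\big(1-Q^S_{l(x,S)}\big),\qquad\sigma=\sum_xp_x\Pi_x|\psi_x\rangle\langle\psi_x|\Pi_x .$$
All these projectors are local and commute, so $\sigma$ is separable. Uhlmann's theorem and the union bound give
$$F(\rho,\sigma)\ge\sum_xp_x\langle\psi_x|\Pi_x|\psi_x\rangle\ge1-|\mathcal K|(2\varepsilon)^{1/m}.$$
The distance bound follows from $P^2\le2(1-F)$.

Fix $S$. Group the terms of $\sigma$ according to $l=l(x,S)$ and to the tensor factor $\Pi$ of $\Pi_x$ on $A_l$. The projectors $1-Q_l^T$, $T\in\mathcal K$, are nested and $\Pi$ is one of them. There are thus at most $|S||\mathcal K|$ groups. Since $\Pi\le1-Q_l^S$, the $A_l$-marginal of a group is at most $\Pi\rho_{A_l}\Pi\le\mu_S1$. By (1), its $S$-marginal has norm at most $\mu_S$. Summing over the groups finishes the proof. ∎

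## V. Extremal cases

### A. Two parties

We compute the rate exactly for one family of states. The argument uses the fact, familiar from [10], that a bounded analytic function that is not small at an interior point cannot be too small on a boundary arc.

**Theorem V.1.** Let $\rho=\sum_xp_x|a_x\rangle\langle a_x|\otimes|\bar a_x\rangle\langle\bar a_x|$ on $\mathbb C^d\otimes\mathbb C^d$, where the bar denotes complex conjugation. Then $R_\varepsilon(\rho)=H(\rho_{A_1})$ for all $0<\varepsilon<1$. The rate is the same if all PPT smoothings are allowed.

*Proof.* By (2) and Lemma III.2, it suffices to bound the min-entropy of a PPT $\rho$-sequence $\sigma=\sigma_n$. Then $\omega=\sigma^\Gamma$ is a state. Let $V_i$ swap the two halves of copy $i$, and put $W=\sum_i(1-V_i)/2$. Since $\rho^\Gamma$ is supported on the symmetric subspace, $\bar w=\operatorname{tr}\omega W=o(n)$.

Fix $0<\delta<1$ and a full-rank state $\alpha$ with $-\operatorname{tr}\rho_{A_1}\log\alpha<H(\rho_{A_1})+\delta$. Let $\Pi$, acting on $A_1^n$, project onto the eigenvalues of $\alpha^{\otimes n}$ that are at least $e^{-n(H(\rho_{A_1})+\delta)}$. Its rank $r$ is at most $e^{n(H(\rho_{A_1})+\delta)}$. Convergence of the two-copy marginals and Chebyshev's inequality give $\operatorname{tr}\omega\Pi=\operatorname{tr}\sigma\Pi\to1$. Hence $\|\Pi\omega\Pi-\omega\|_1\to0$.

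The polynomial $G(z)=\operatorname{tr}(\Pi\omega\Pi z^W)$ satisfies $|G|\le1$ on the unit disc. For $s=1-1/(4\bar w+4)$ we have $\operatorname{tr}\omega s^W\ge1-(1-s)\bar w\ge3/4$, so $G(s)\ge1/2$ for large $n$. The function $\log|G|$ is subharmonic and nonpositive, and the Poisson kernel at $s$ is at least $(1-s)/2$. Therefore
$$-\log2\le\frac{(1-s)\delta}{2\pi}\max_{|\theta-\pi|\le\delta}\log|G(e^{\mathrm i\theta})|.$$
So some $z$ on this arc has $|G(z)|\ge e^{-o(n)}$.

For $T\subset\{1,\dots,n\}$, let $V_T=\prod_{i\in T}V_i$. The operator $V_T^\Gamma$ is positive, and its partial trace over $A_2^n$ is $d^{n-|T|}1$. Thus
$$0\le\operatorname{tr}(\Pi\omega\Pi V_T)=\operatorname{tr}(\Pi\sigma\Pi V_T^\Gamma)\le\|\sigma\|_\infty\,r\,d^{n-|T|}.$$
Expand $z^W=\prod_i\big(\frac{1+z}2+\frac{1-z}2V_i\big)$. On the arc $|1+z|\le\delta$, so
$$e^{-o(n)}\le|G(z)|\le\|\sigma\|_\infty\,r\,(1+d\delta/2)^n.$$
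Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

Taking $a_x\in\{|0\rangle,|+\rangle\}$ gives the example in the introduction.

### B. Any number of parties

**Theorem V.2.** For every $m\ge2$ and $0<\varepsilon<1$, the infimum of $R_\varepsilon(\rho)/H(\rho)$ over separable $m$-party states of positive entropy, in all dimensions, is $1/m$.

*Proof.* The lower bound is (2). For $m=2$, take $a_x$ Haar distributed in Theorem V.1. The state has one eigenvalue $1/d$, and all others equal $1/(d(d+1))$. So $H(\rho)=\log d+(1-1/d)\log(d+1)$, whereas $R_\varepsilon(\rho)=\log d$.

Let $m\ge3$ and $m^2<J\le d$. Call $b\in\mathbb C^d$ *flat* if it has exactly $J$ nonzero coordinates, each of modulus $J^{-1/2}$. Let $\rho=\mathbb E\,|b\rangle\langle b|^{\otimes m}$, where $b$ is flat with uniformly random support and independent uniform phases. This state is diagonal in the occupation number basis of the symmetric subspace. The $\binom dm$ basis vectors with distinct labels have equal eigenvalues, of total weight at least $1-m^2/J$. Hence
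$$H(\rho)\ge(1-m^2/J)\log\tbinom dm. \tag{3}$$

Every probability measure on product states with mean $\rho$ is concentrated on the states $|b\rangle\langle b|^{\otimes m}$ with $b$ flat. Indeed, a product state supported on the symmetric subspace has this form for some unit vector $b$. With $v_j=|b_j|^2$, the quantity
$$\sum_jv_j(v_j-1/J)^2=\sum_jv_j^3-\frac2J\sum_jv_j^2+\frac1{J^2}$$
is nonnegative and affine in $|b\rangle\langle b|^{\otimes3}$. Its mean is determined by $\rho$ and equals zero, which forces $b$ to be flat.

Now let $\sigma_n=\sum_xp_x\bigotimes_l|u_{x,l}\rangle\langle u_{x,l}|$ be a separable $\rho$-sequence. Let $\alpha_{x,l,i}$ be the marginal of $u_{x,l}$ on copy $i$. For $x\sim p$ and uniform $i$, the mean of $\bigotimes_l\alpha_{x,l,i}$ tends to $\rho$. By the previous paragraph and weak compactness, there are flat vectors $b_{x,i}$ with
$$\mathbb E_{x,i}\sum_l\big(1-\langle b_{x,i}|\alpha_{x,l,i}|b_{x,i}\rangle\big)\to0. \tag{4}$$

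Let $q_{x,l}$ be the distribution obtained by measuring $u_{x,l}$ in the computational basis. We construct a coupling $\pi_x$ of $q_{x,1},\dots,q_{x,m}$ one copy at a time. Given the earlier outcomes of party $l$, its $i$-th system is in a state $\alpha'$ whose mean is $\alpha_{x,l,i}$. Couple its outcome maximally with a measurement outcome of $b_{x,i}$ common to all parties. The two differ with probability at most $(1-\langle b_{x,i}|\alpha'|b_{x,i}\rangle)^{1/2}$.

By (4), under $\pi=\sum_xp_x\pi_x$ the parties disagree on $o(n)$ copies in expectation. Subadditivity and Fano's inequality give $H(\pi)\le n\log d+o(n)$.

The diagonal of $\sigma_n$ is $q=\sum_xp_x\prod_lq_{x,l}$. Joint convexity of the relative entropy $\mathrm{KL}$ yields
$$\begin{aligned}H_{\min}(\sigma_n)&\le-\mathbb E_\pi\log q=H(\pi)+\mathrm{KL}(\pi\|q)\\&\le H(\pi)+\sum_xp_x\Big(\sum_lH(q_{x,l})-H(\pi_x)\Big).\end{aligned}$$
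By subadditivity and (4), $\sum_xp_xH(q_{x,l})\le n\log J+o(n)$. Lemma III.2 now gives $R_\varepsilon(\rho)\le\log d+m\log J$. Compare this with (3), letting $d\to\infty$ and then $J\to\infty$. ∎

Tensor powers of these states show that the factor $1/|S|$ in Theorem IV.1 cannot be increased. This remains true with any dimension-independent additive loss and any distance bound below one.

## VI. Generic case

The preceding examples are special. We now show that some loss occurs almost always. List the nonzero eigenvalues of $\rho$, with multiplicity, as $\lambda_1,\dots,\lambda_r$. We call $\rho$ *non-resonant* if the ratios $\lambda_j/\lambda_k$, $j\ne k$, are pairwise distinct. In particular, these eigenvalues are then simple.

**Theorem VI.1.** Let $\rho$ be separable and non-resonant.

1. If all eigenvectors with nonzero eigenvalue are product vectors, then $R_\varepsilon(\rho)=H(\rho)$ for all $0<\varepsilon<1$.
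2. Otherwise there are a party $l$ and a constant $c>0$ with the following property. For every $0<\varepsilon<1$ and all sufficiently large $n$, any $\sigma$ with
$$D(\rho^{\otimes n},\sigma)\le\varepsilon,\qquad H_{\min}(\sigma)\ge n(H(\rho)-c)$$
has Schmidt number larger than $e^{cn}$ between $A_l^n$ and the other parties. In particular, $R_\varepsilon(\rho)\le H(\rho)-c$.

If all parties have dimension at least two, Lebesgue-almost every separable state is non-resonant and falls under the second case.

The proof studies the evolution $\rho^{\mathrm it}$, defined on the support of $\rho$. A smoothing with the full rate and little entanglement must consist of vectors on which this evolution creates little entanglement. We reduce that statement to one copy and then solve it algebraically. Throughout, we fix a cut and write $A=BC$.

### A. Entanglement and the Jensen gap

The first lemma holds for an arbitrary Hamiltonian. Its proof is a differential form of Stein's complex interpolation method [11].

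**Lemma VI.2.** Let $\psi$ be a bipartite unit vector of Schmidt rank at most $K$. Let $X=\sum_kY_k\otimes Z_k$ be Hermitian, with $\sum_k\|Y_k\|_\infty\|Z_k\|_\infty\le M$ and $\langle\psi|X|\psi\rangle=0$. Put $\kappa=\log\langle\psi|e^X|\psi\rangle\ge0$. Then for real $|t|\le1/4$,
$$E(e^{\mathrm itX}\psi)\le\log K+2\sqrt{M\kappa}.$$

*Proof.* Let $\psi(z)=e^{zX}\psi$, and let $\|\phi\|_*$ be the sum of the Schmidt coefficients of $\phi$. This is the trace norm of the coefficient matrix, so $\|X\phi\|_*\le M\|\phi\|_*$. The exponential series and Jensen's inequality give, respectively,
$$\|\psi(z)\|_*\le\sqrt Ke^{M|z|},\qquad\|\psi(z)\|\le e^{\kappa\operatorname{Re}z}\quad(0\le\operatorname{Re}z\le\tfrac12). \tag{5}$$
Write $E=E(\psi(\mathrm it))$. We show that for every $r>0$,
$$E\le\log K+2Mr+\frac{\kappa}{6r}. \tag{6}$$
Optimizing over $r$ then proves the lemma. For $r\ge|t|$, (6) follows from (5) and $E\le2\log\|\psi(\mathrm it)\|_*$. So assume $r<|t|$.

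On the half-annulus $\Omega=\{\operatorname{Re}z\ge0,\ r\le|z|\le1/2\}$, put $w(z)=r(1/z-4z)$. Its real part
$$\theta=r\operatorname{Re}z\,(|z|^{-2}-4)$$
lies in $[0,1]$. On the boundary of $\Omega$, it vanishes outside the inner arc.

Take a Schmidt decomposition $\psi(\mathrm it)=\sum_j\sqrt{p_j}\,e_j\otimes f_j$ with $p_j>0$. Set $c_j(z)=\langle e_j\otimes f_j|\psi(z)\rangle$ and $L=\frac12\log K+Mr$, and define
$$g(z)=e^{-\kappa z-Lw(z)}\sum_jp_j^{(1-w(z)+w(\mathrm it))/2}\,c_j(z).$$
The number $w(\mathrm it)$ is imaginary. By Hölder's inequality, the sum has modulus at most
$$\Big(\sum_j\sqrt{p_j}\,|c_j|\Big)^{1-\theta}\Big(\sum_j|c_j|\Big)^\theta\le\|\psi(z)\|^{1-\theta}\|\psi(z)\|_*^\theta.$$
On the boundary, (5) bounds this by $e^{\kappa\operatorname{Re}z+L\theta}$. The maximum principle gives $|g|\le1$ on $\Omega$.

Since $|g(\mathrm it)|=1$, the inward derivative of $\log|g|$ at $\mathrm it$ is nonpositive. Moreover,
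$$\sum_j\sqrt{p_j}\,c_j'(\mathrm it)=\langle\psi(\mathrm it)|X|\psi(\mathrm it)\rangle=0.$$
We obtain $-\kappa+(E/2-L)\,w'(\mathrm it)\le0$. As $w'(\mathrm it)=r(t^{-2}-4)\ge12r$, this proves (6). ∎

### B. Reduction to one copy

The vectors in a decomposition of the smoothing can be highly entangled across copies. We handle this by conditioning on measurements of a few copies, as in correlation rounding [12], [13]. To make one conditioning work for many unitaries at once, we add a stopping rule of the kind used for regularity lemmas [14]. Write $\Delta(\tau)=\|\tau-\tau_B\otimes\tau_C\|_1$.

**Lemma VI.3.** For every $\delta>0$ there is $N_\delta$, depending only on $\delta$ and the dimensions of $B$ and $C$, such that the following holds. Let $\{p_x,\psi_x\}$ be a permutation-invariant finite ensemble of unit vectors in $(BC)^n$. Let $\mathcal U$ be a set of unitaries on $BC$ with
$$\sum_xp_xE(U^{\otimes n}\psi_x)\le E_0\quad\text{for all }U\in\mathcal U.$$
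If $n>N_\delta(E_0+1)$, there is a random state $\tau$ on $BC$ whose mean is the one-copy marginal of the ensemble, and such that $\mathbb E\,\Delta(U\tau U^\dagger)\le\delta$ for all $U\in\mathcal U$.

*Proof.* Fix informationally complete measurements on $B$ and on $C$. A word $w=(U_1,\dots,U_k)$ in $\mathcal U$, with $k<n$, specifies an experiment. Draw $x$. For each $i\le k$, apply $U_i$ to copy $i$ of $\psi_x$ and then perform the two measurements on that copy.

Let $\tau^w$ be the state of copy $n$ conditioned on $x$ and on the outcomes $Y$. Its mean is the one-copy marginal. Put $\Phi(w)=\mathbb E\operatorname{tr}(\tau^w)^2\in[0,1]$. If $w'$ extends $w$, then $\tau^w$ is a conditional expectation of $\tau^{w'}$, so
$$\mathbb E\|\tau^{w'}-\tau^w\|_2^2=\Phi(w')-\Phi(w). \tag{7}$$

Fix $0<\gamma<1$ and set $\ell(k)=\lceil(E_0+1+k\log\dim B)/\gamma\rceil$. Start from the empty word. Whenever the current word $w$ has an extension by fewer than $\ell(|w|)$ letters that increases $\Phi$ by more than $\gamma$, move to that extension. There are at most $1/\gamma$ moves. Each multiplies $|w|+E_0+1$ by a factor bounded in terms of $\gamma$ and $\dim B$. If $n/(E_0+1)$ is large enough, we therefore stop at a word $w$ of length $k$ with $k+\ell<n$, where $\ell=\ell(k)$.

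Take any $U\in\mathcal U$. Continue the experiment with $U$ on the next $\ell$ copies, obtaining outcomes $\mathbf b=(b_1,\dots,b_\ell)$ and $\mathbf c=(c_1,\dots,c_\ell)$. Given $x$, all outcomes can be produced from the pure state $U^{\otimes n}\psi_x$. The string $\mathbf b$ comes from a measurement on $B_{k+1}\cdots B_n$, and $(\mathbf c,Y)$ from a measurement on the complementary systems. The chain rule, Holevo's bound and the Araki–Lieb inequality give
$$\sum_{j=1}^\ell I(b_j:c_j\mid b_{<j}\,c_{<j}\,Y\,x)\le I(\mathbf b:\mathbf c\,Y\mid x)\le E_0+k\log\dim B.$$
Some term, say the $j$-th, is thus at most $\gamma$.

Let $w'$ be $w$ followed by $j-1$ letters $U$. By permutation invariance, the $j$-th term is the mean mutual information between the two outcomes when $U\tau^{w'}U^\dagger$ is measured. Pinsker's inequality and informational completeness imply
$$\mathbb E\,\Delta(U\tau^{w'}U^\dagger)=O(\sqrt\gamma),$$
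with a constant depending only on the dimensions. By the stopping rule, (7) is at most $\gamma$. Since $\Delta$ is Lipschitz, also $\mathbb E\,\Delta(U\tau^wU^\dagger)=O(\sqrt\gamma)$. The word $w$ does not depend on $U$, so $\tau=\tau^w$ works for small $\gamma$. ∎

Together, the two lemmas give a necessary condition that needs no assumption on the spectrum.

**Lemma VI.4.** Suppose that a $\rho$-sequence has Schmidt number $e^{o(n)}$ across $B^n:C^n$ and satisfies $H_{\min}(\sigma_n)\ge nH(\rho)-o(n)$. Then $\rho$ is a finite mixture of states $\tau$ for which $\rho^{\mathrm it}\tau\rho^{-\mathrm it}$ is a product state for all real $t$.

*Proof.* Decompose $\sigma_n$ into an ensemble $\{p_x,\psi_x\}$ with Schmidt ranks at most $K_n=e^{o(n)}$. Applying a random permutation makes the ensemble invariant.

Let $d=\dim A$, fix $0<\eta<1$, and put $h=\log(\rho+\eta1)$. Apply Lemma VI.2 to $\psi_x$, with $X$ equal to $\sum_{i=1}^nh_i$ minus its expectation in $\psi_x$. Expanding $h$ in a fixed basis of product operators, we can take $M=O(n\log(2/\eta))$. By concavity of the logarithm,
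$$\begin{aligned}\sum_xp_x\kappa_x&\le\log\operatorname{tr}\big[\sigma_n(\rho+\eta1)^{\otimes n}\big]-\operatorname{tr}\Big[\sigma_n\sum_ih_i\Big]\\&\le-H_{\min}(\sigma_n)+n\log(1+\eta d)+nH(\rho)+o(n)\\&\le\eta dn+o(n).\end{aligned}$$
The second line uses $\operatorname{tr}\rho h\ge-H(\rho)$. Thus, uniformly in $|t|\le1/4$,
$$\frac1n\sum_xp_xE\big((e^{\mathrm ith})^{\otimes n}\psi_x\big)\le O\big(\sqrt{\eta\log(2/\eta)}\big)+o(1).$$

Let $\eta=\eta_n$ tend to zero slowly enough that this bound tends to zero. Lemma VI.3 applies to the unitaries $U_{n,t}=(\rho+\eta_n1)^{\mathrm it}$ with $|t|\le1/4$. It gives random states $\tau_n$ with $\mathbb E\tau_n\to\rho$ and
$$\sup_{|t|\le1/4}\mathbb E\,\Delta(U_{n,t}\tau_nU_{n,t}^\dagger)\to0.$$

Let $\mu$ be a weak subsequential limit of the laws of $\tau_n$. Its mean is $\rho$, so it is carried by states supported in the support of $\rho$. For fixed $t$, every limit point of $U_{n,t}$ acts on that support as $\rho^{\mathrm it}$. Hence $\int\Delta(\rho^{\mathrm it}\tau\rho^{-\mathrm it})\,d\mu(\tau)=0$.

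By continuity, every $\tau\in\operatorname{supp}\mu$ remains a product state for $|t|\le1/4$. The difference between $\rho^{\mathrm it}\tau\rho^{-\mathrm it}$ and the product of its marginals is analytic in $t$, so it vanishes for all $t$. Carathéodory's theorem makes the mixture finite. ∎

### C. Non-resonant spectra

Evolutions that keep a pure state in product form were characterized by Durt [15]. We need a statement about mixed states.

**Lemma VI.5.** Let $\rho$ be non-resonant and let $\tau$ be a state supported in the support of $\rho$. If $\tau_t=\rho^{\mathrm it}\tau\rho^{-\mathrm it}$ is a product state for all real $t$, then the diagonal part of $\tau$ in the eigenbasis of $\rho$ is a product state.

*Proof.* Write $\tau_t=\beta_t\otimes\gamma_t$, where $\beta_t,\gamma_t$ are the marginals. All three are trigonometric polynomials with real frequencies. We use the notation $\tau_t=\sum_\nu e^{\mathrm i\nu t}\hat\tau_\nu$, and likewise for the marginals. By non-resonance, $\hat\tau_0$ is the diagonal part of $\tau$, and $\hat\tau_\nu$ has rank at most one for $\nu\neq0$.

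For fixed small $s$, the product
$$\operatorname{tr}(\beta_{t+s}\beta_t)\,\operatorname{tr}(\gamma_{t+s}\gamma_t)=\operatorname{tr}(\tau_s\tau_0)$$
is a nonzero constant in $t$. Both factors are real trigonometric polynomials. Their highest frequencies are nonnegative and add up to zero, so both factors are constant. Comparing coefficients in $t$ and $s$ gives
$$\operatorname{tr}(\hat\gamma_\mu\hat\gamma_{\mu'})=0\quad\text{whenever }\mu+\mu'\ne0. \tag{8}$$

If $\beta_t$ is constant, then $\hat\tau_0=\beta_0\otimes\hat\gamma_0$ and we are done. Otherwise let $\nu>0$ be its highest frequency. Then
$$N=(\hat\beta_\nu^\dagger\otimes1)\hat\tau_\nu=\sum_{\mu\ge0}\hat\beta_\nu^\dagger\hat\beta_{\nu-\mu}\otimes\hat\gamma_\mu$$
has rank at most one, so $(\operatorname{tr}N)^2=\operatorname{tr}N^2$.

Put $G=\hat\beta_\nu^\dagger\hat\beta_\nu$, a nonzero positive operator. Since $\operatorname{tr}\gamma_t=1$ for all $t$, we have $\operatorname{tr}N=\operatorname{tr}G$. By (8), $\operatorname{tr}N^2=\operatorname{tr}G^2\operatorname{tr}\hat\gamma_0^2$. As $\operatorname{tr}G^2\le(\operatorname{tr}G)^2$, it follows that $\operatorname{tr}\hat\gamma_0^2\ge1$. The state $\hat\tau_0$ therefore has a pure marginal $\hat\gamma_0$, and is a product state. ∎

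*Proof of Theorem VI.1.* In the first case, keeping only the typical eigenvectors of $\rho^{\otimes n}$ gives a separable state with the required min-entropy.

In the second case, some eigenvector $\phi$ with nonzero eigenvalue is entangled between a party $B=A_l$ and the rest $C$. Suppose the assertion fails for this party and for every $c=1/j$, each time with some $\varepsilon_j<1$. Apply Lemma III.2 for each $j$, and select one sufficiently late state from each resulting sequence. This gives a $\rho$-sequence satisfying the hypotheses of Lemma VI.4.

Take diagonal parts in the decomposition provided by that lemma. By Lemma VI.5,
$$\rho=\sum_yq_y\,\beta^y\otimes\gamma^y,$$
where the product states $\beta^y\otimes\gamma^y$ commute with one another.

Consider a product $T$ of finitely many of these states. If $T=0$, then the product of the $\beta$'s or that of the $\gamma$'s vanishes, as does its adjoint. If $T\ne0$, then $\operatorname{tr}\beta^y\beta^{y'}>0$ for any two factors. Tracing their commutation relation over $B$ then gives $[\gamma^y,\gamma^{y'}]=0$. In both cases, $T^\Gamma$ equals the product of the partial transposes of the factors.

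Consequently $f(\rho)^\Gamma=f(\rho^\Gamma)$ for every polynomial $f$. The eigenvalue of $\phi$ is simple, so $|\phi\rangle\langle\phi|=f(\rho)^2$ for a real polynomial $f$. Hence
$$|\phi\rangle\langle\phi|^\Gamma=f(\rho^\Gamma)^2\ge0.$$
A pure PPT state is a product state, which is a contradiction.

Finally, the separable states have nonempty interior. Under Lebesgue measure on all states, the spectrum has a density and the eigenbasis is Haar distributed. Resonant states and states with a product eigenvector thus form a null set. ∎

Non-resonance cannot be dropped. On two qubits, let
$$\rho=\Pi_{\rm sym}(\omega\otimes\omega)/Z,\qquad\omega=\operatorname{diag}(p,1-p),\quad 0<p<1/2,$$
where $\Pi_{\rm sym}$ is the symmetric projector and $Z$ normalizes. This state is separable, since it is a local filtering of $\Pi_{\rm sym}$. Its three nonzero eigenvalues form a geometric progression, and the middle eigenvector is maximally entangled.

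Nevertheless $R_\varepsilon(\rho)=H(\rho)$. Indeed, $\rho\le\omega\otimes\omega/Z$ and $H(\rho)=\log Z-2\operatorname{tr}\rho_{A_1}\log\omega$. It suffices for each party to project onto the eigenvalues of $\omega^{\otimes n}$ that are at most $\exp(n\operatorname{tr}\rho_{A_1}\log\omega+n^{2/3})$.

## VII. Conclusion

For almost every separable $\rho$, typical projections of $\rho^{\otimes n}$ with small fixed tolerance have exponential Schmidt number, although they are exponentially close to a separable state. No other smoothing with the full rate avoids this. In the worst case, separable smoothing of $m$ parties keeps exactly a fraction $1/m$ of the entropy.

Three questions remain open here. The constant in Theorem VI.1 comes from compactness, and we have no general formula for $R_\varepsilon$. For resonant states we have only the necessary condition of Lemma VI.4. Finally, Theorem V.1 extends to PPT smoothings, but we do not know whether the generic failure does.
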